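# How Much Must the Student Remember? The Memory Cost of Corrective Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In corrective reinforcement learning, a student minimizes its cost subject to a bound on the KL-divergence between its trajectory law and that of a teacher. Both are usually taken to be memoryless, which loses nothing under the reverse divergence. We ask how much memory the student needs under the forward divergence. Over a horizon $H$, a memoryless student may obtain only an $O(1/H)$ fraction of the possible improvement, while one bit of memory always secures a quarter. A fraction $1-\varepsilon$ is always attainable with $O(\sqrt H)$ memory states, and the exponent $1/2$ is optimal as $\varepsilon\to0$. The lower bound holds even for students that keep private randomness and are shown all past states. Its hard instance is a windy corridor. With deterministic transitions, the memory needed does not grow with $H$.

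## 1 Introduction

Nazari, Jahani, Snyder and Takáč [1] proposed corrective RL for settings in which an existing procedure, the *teacher*, should be improved without being discarded. They formulate the constraint on the *student* with either order of the KL-divergence. They favor the forward order because it lets the student take actions that the teacher never takes. Their student chooses its action from the current state alone.

This restriction looks harmless, since the environment is Markov, the teacher is memoryless and the cost is additive. Consider, however, a teacher that performs a needless inspection, at cost 1, on each of $H$ days, and let the forward budget be $\delta$. A memoryless student that skips day $t$ with probability $p_t$ spends $\sum_t-\log(1-p_t)\ge\sum_t p_t$, so it saves at most $\delta$. Another student tosses one coin. With probability $e^{-\delta}$ it obeys throughout, and otherwise it never inspects. It spends $\delta$ and saves $(1-e^{-\delta})H$.

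How much memory, then, does a good student need? Our contributions are as follows: *i*) we show that near-optimal correction takes $\frac12\log_2H$ bits in the worst case, with matching leading constants in the high-accuracy limit; *ii*) we show that one irreversible bit secures a quarter of the optimal improvement in every instance; and *iii*) we show that the growth with $H$ is caused by random transitions. The main technical step is a lower bound on the number of hidden states needed to *generate* nearly uniform bits while controlling their sum.

## 2 Problem Definition

An *instance* is an MDP with finite state and action sets, horizon $H$ and a fixed initial state $x_1$, together with a memoryless teacher $\pi_T$. Transitions, costs, available actions and policies may depend on time. This covers discounting, and placing time in the state gives the stationary formulation of [1].

A *student* $\pi_S$ draws $a_t$ from a distribution that may depend on the history $h_t=(x_1,a_1,\dots,x_t)$. An *$m$-state student* is a stochastic finite-state controller. It draws $z_0\in\{1,\dots,m\}$ from some distribution, and at step $t$ it draws its action and its next memory state,
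$$(a_t,z_t)\sim\kappa_t(\cdot\mid x_t,z_{t-1}).$$
The memory is not part of the trajectory. The case $m=1$ is a memoryless student.

### 2.1 Distance Measure

Let $\mathbb P_T$ and $\mathbb P_S$ be the laws of the state–action trajectory under the two policies, with expectations $\mathbb E_T$ and $\mathbb E_S$. The forward divergence is
$$D_{KL}(\mathbb P_T\|\mathbb P_S)=\mathbb E_T\sum_{t=1}^H\log\frac{\pi_T(a_t|x_t)}{\pi_S(a_t|h_t)}.\tag{KL-F}$$

Memory is useless under the reverse divergence. Replacing a student by the memoryless one with the same state–action marginals [2] preserves the cost and, by convexity, does not increase $D_{KL}(\mathbb P_S\|\mathbb P_T)$. This argument fails for (KL-F), where the cost and the divergence are averaged under different laws.

### 2.2 Optimization Problems

Let $V_\pi$ be the expected total cost of $\pi$, and let $G(\pi)=V_{\pi_T}-V_\pi$ be its *improvement*. For $\delta>0$, the forward problem of [1], posed over all students, is
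$$G^*(\delta)=\max\{G(\pi_S):\ D_{KL}(\mathbb P_T\|\mathbb P_S)\le\delta\}.\tag{OPT-F}$$
Let $G_m(\delta)$ be the same maximum over $m$-state students. Both maxima exist by compactness and lower semicontinuity. For $\varepsilon\in(0,1)$, let $m^*(H,\delta,\varepsilon)$ be the least $m$ such that $G_m(\delta)\ge(1-\varepsilon)G^*(\delta)$ in every instance of horizon $H$.

## 3 Memory of a Near-Optimal Student

Our student stores a rounded likelihood ratio between a given policy and the teacher. It has one further, absorbing memory state, in which it ignores the teacher and acts optimally. We call entering that state *defecting*. The details are in Appendix A.

**Theorem 1.** *In every instance, $G_m(\delta)\ge(1-\varepsilon)G^*(\delta)$ for*
$$m=1+\Big\lceil\sqrt{H/(\varepsilon\delta)}\,\log(2/\varepsilon)\Big\rceil .$$

*Proof (sketch).* Mixing with the teacher and truncating confines the likelihood ratio to $[\varepsilon,2/\varepsilon]$ and frees $\varepsilon\delta/2$ of the budget. Remembering its logarithm only to precision $\omega$ costs at most $\omega^2/8$ per step. Appendix A.1 gives the proof. ∎

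The bound does not depend on the costs or on the numbers of states and actions. Our main result is that its exponent cannot be lowered.

**Theorem 2.** *For all $\delta>0$ and $\alpha\in(0,\frac12)$ there is $\varepsilon>0$ with the following property. For every sufficiently large $H$, some instance of horizon $H$, with at most two actions per state, satisfies*
$$G_m(\delta)<(1-\varepsilon)G^*(\delta)\qquad\text{for all } m\le H^{1/2-\alpha}.$$
*This remains true if $\kappa_t$ may depend on all of $x_1,\dots,x_t$.*

*Proof (sketch).* In the instance of Section 5, the normalized sum of a near-optimal student's actions approximately follows a density with a corner. The Fourier transform of such a density decays only polynomially. For a student with little memory, it decays much faster. Appendix B gives the proof. ∎

**Corollary 1.** *For every $\delta>0$,*
$$\lim_{\varepsilon\downarrow0}\ \liminf_{H\to\infty}\frac{\log m^*(H,\delta,\varepsilon)}{\log H}=\lim_{\varepsilon\downarrow0}\ \limsup_{H\to\infty}\frac{\log m^*(H,\delta,\varepsilon)}{\log H}=\frac12 .$$

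## 4 Students with Horizon-Free Memory

The dependence on $H$ disappears if a constant fraction of the improvement is enough.

**Theorem 3.** *In every instance, $G_2(\delta)\ge G^*(\delta)/4$ for all $\delta>0$. The student needs to remember only whether it has defected.*

Appendix A.2 gives the proof and a convex program that finds such a student. The inspection example has $G_1(\delta)\le\frac{1+\delta}{H}G^*(\delta)$. Hence $m^*(H,\delta,\varepsilon)=2$ whenever $\varepsilon\ge3/4$ and $H>(1+\delta)/(1-\varepsilon)$.

The dependence on $H$ also disappears if the environment has no noise.

**Proposition 1.** *If transitions are deterministic, then $G_m(\delta)\ge(1-\varepsilon)G^*(\delta)$ for some $m$ depending only on $\varepsilon$ and $\delta$. The student draws one of $m$ memoryless policies at the start and keeps it.*

These policies are the teacher, an unconstrained optimal policy, and solutions of the reverse problem at several temperatures. See Appendix A.3.

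## 5 The Windy Corridor

The instance behind Theorem 2 is a one-dimensional GridWorld with parameters $n$ and $K$. We describe it with rewards, which become costs when subtracted from a constant at each step. Write $[u]_r$ for $u$ clipped to $[-r,r]$.

*The walk.* The agent starts at $x_1=0$. For $t=1,\dots,n$ it chooses $a_t\in\{\pm1\}$ and moves to $x_{t+1}=x_t+a_t+\xi_t$, where the gusts $\xi_t$ are independent uniform signs. The teacher acts uniformly at random. At the end the agent receives $[x_{n+1}/\sqrt n]_{2K}/(16K)$.

*The offer.* Then, with probability $1/2$, the agent is offered a reward of 1. The teacher always declines it.

Like the "less confident" teacher of [1], this teacher is uniform in some states and deterministic in others. Accepting the offer is worth its price in divergence only on paths that the student has made more likely than the teacher did. This threshold creates the corner. The likelihood ratio depends on the sum of the student's own actions, and the wind prevents the student from reading that sum off its positions.

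## 6 Related Work

Memoryless solutions of reverse-KL control problems are classical [3]. The two orders of the divergence have been compared for statewise policy updates in [4], and memory is known to help in finite-sample entropy maximization [5]. We know of no earlier bounds on the memory required by (OPT-F).

Our upper bounds adapt the marginal matching of Derman and Strauch [2] and the conservative mixing of Kakade and Langford [6]. The reciprocal density used for Proposition 1 is familiar from bandit theory [7]. Writing it as a mixture over temperatures is the device of superstatistics [8].

Closest to our work, Feng and Meng [9] study the memory needed to generate $T$ symbols of a hidden Markov source within a total forward-KL budget. They obtain $\Theta(\log T)$ bits for generators whose state is determined by their output, with an upper bound that also rounds at precision of order $T^{-1/2}$. For their sources, the dependence on $T$ vanishes once private randomness is allowed. Theorem 2 holds against private randomness and has a sharp leading constant. It also arises from a memoryless teacher, with no target law prescribed.

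Braverman, Garg and Woodruff [10] proved that computing the majority of a stream of random bits takes logarithmic space, and Braverman, Garg and Zamir [11] located the threshold for the related coin problem. We borrow from [10] the idea of adding up information across time scales. Those results concern machines that read fresh random bits. A student writes its own bits, so its memory may anticipate them, and Lemma 3 has to allow for this. Space lower bounds for sampling other distributions, such as codes, appear in [12].

## 7 Concluding Remarks

The two orders of the divergence lead to similar local convergence analyses in [1], but they require very different policies. The reverse problem needs no memory. The forward problem needs one bit for a constant fraction of the improvement and, in the worst case, about $\frac12\log_2H$ bits for nearly all of it.

Our results concern (OPT-F) itself, not the clipped step-wise surrogate used in the experiments of [1]. We do not claim that $1/4$ is the best constant. The $\varepsilon$ of Theorem 2 is very small and depends on $\alpha$, and we leave open whether a single $\varepsilon$ forces $\Omega(\sqrt H)$ states.

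## A Analysis of the Finite-Memory Students

Throughout the appendices, $f(w)=w-1-\log w\ge0$.

Let $\Delta_t\ge0$ be the optimal cost-to-go when $a_t$ is played in $x_t$, minus the optimal cost-to-go at $x_t$. By telescoping,
$$\mathrm{Reg}(\pi):=V_\pi-\min_{\pi'}V_{\pi'}=\mathbb E_\pi\sum_t\Delta_t,\qquad G(\pi)=\mathrm{Reg}(\pi_T)-\mathrm{Reg}(\pi).$$

A *weight process* is a sequence $U_0=1,U_1,\dots,U_H$, positive $\mathbb P_T$-almost surely, such that $U_t$ is a function of $(h_t,a_t)$ and $\mathbb E_T[U_t\mid h_t]\le U_{t-1}$. The first lemma turns a student into a weight process. The second turns a weight process into a small student.

**Lemma 1.** *Let $\pi_S$ be feasible and $b>1$. Put $r_t=\pi_S(a_t|h_t)/\pi_T(a_t|x_t)$, $W_0=1$, $W_t=\min\{b,W_{t-1}r_t\}$ and $p=1-\mathbb E_TW_H$. Then $W$ is a weight process, $\mathbb E_T\sum_tW_t\Delta_t\le\mathrm{Reg}(\pi_S)$, and*
$$0\le p\le\mathbb E_T[-\log W_H]\le\delta+p/b.\tag{1}$$

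*Proof.* Feasibility gives $r_t>0$ almost surely, and $\mathbb E_T[r_t\mid h_t]\le1$. So $W$ is a weight process and $p\ge0$. Since $W_t\le r_1\cdots r_t$, we have $\mathbb E_T[W_t\Delta_t]\le\mathbb E_S\Delta_t$. The middle inequality in (1) follows from $f\ge0$. Finally,
$$\log\frac{W_{t-1}r_t}{W_t}\le\frac{W_{t-1}r_t-W_t}{b},$$
because both sides vanish unless $W_t=b$. Take expectations, sum over $t$, and use $\mathbb E_T\sum_t-\log r_t\le\delta$. ∎

**Lemma 2.** *Let $U$ be a weight process. Let $Z_t\in\{1,\dots,k\}$ be a function of $(h_t,a_t)$, with $Z_0$ constant. Put*
$$\rho_t=\mathbb E_T[U_{t-1}\mid Z_{t-1},x_t],\qquad\rho_t^+=\mathbb E_T[U_t\mid Z_{t-1},x_t,a_t,Z_t].$$
*Some $(k+1)$-state student $\pi'$, with trajectory law $\mathbb P'$, satisfies*
$$\mathrm{Reg}(\pi')=\mathbb E_T\sum_tU_t\Delta_t,\qquad D_{KL}(\mathbb P_T\|\mathbb P')\le\mathbb E_T\sum_t\log(\rho_t/\rho_t^+).\tag{2}$$

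*Proof.* Let $q_t(a,z'|x,z)=\mathbb P_T(a_t=a,Z_t=z'\mid x_t=x,Z_{t-1}=z)$. In memory state $z$ at $x$, the student selects $(a,z')$ with probability $q_t\rho_t^+/\rho_t$. These probabilities sum to $\mathbb E_T[U_t\mid Z_{t-1},x_t]/\rho_t\le1$. With the remaining probability it defects, and it plays actions with zero gap from the current step on.

We claim that the student makes the non-defecting move $(z,x,a,z')$ at step $t$ with probability
$$\mathbb E_T\big[U_t\,\mathbf 1\{(Z_{t-1},x_t,a_t,Z_t)=(z,x,a,z')\}\big].\tag{3}$$
Applying the transition kernel to (3) at step $t-1$ shows that the student reaches $(z,x)$ with probability $\rho_t\,\mathbb P_T(Z_{t-1}=z,x_t=x)$. This also holds at $t=1$. Multiplying by $q_t\rho_t^+/\rho_t$ gives (3) at step $t$. In particular, pairs at which $q_t$ is undefined are never reached. The regret formula follows from (3).

Now consider the auxiliary controller with kernels $q_t$. Its action distribution is $\pi_T(\cdot|x)$ in every memory state, so its trajectory law is $\mathbb P_T$. By (3) with $U\equiv1$, its move at step $t$ is distributed as $(Z_{t-1},x_t,a_t,Z_t)$ under $\mathbb P_T$. The right side of the inequality in (2) is therefore the divergence between the two controllers' joint laws of trajectory and memory. Discarding the memory cannot increase this divergence. ∎

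In the next two proofs, $W$ comes from an optimal student and $U=1-c+cW$ for some $c\in(0,1)$. The lemmas then give $G(\pi')\ge c\,G^*(\delta)$, so only feasibility remains to be checked.

### A.1 Proof of Theorem 1

Take $c=1-\varepsilon$ and $b=2/\varepsilon$. By (1), $\mathbb E_T[-\log W_H]\le\delta/(1-\varepsilon/2)$. By convexity,
$$\mathbb E_T[-\log U_H]\le\frac{(1-\varepsilon)\delta}{1-\varepsilon/2}\le(1-\varepsilon/2)\delta.$$

Every $\log U_t$ lies in $[\log\varepsilon,\log(2/\varepsilon)]$, which has length at most $2\log(2/\varepsilon)$. Cut this interval into $m-1$ cells of length at most $\omega=2\sqrt{\varepsilon\delta/H}$, and let $Z_t$ be the cell of $\log U_t$.

Hoeffding's lemma, applied conditionally on $(Z_{t-1},x_t)$, gives $\mathbb E_T\log\rho_t\le\mathbb E_T\log U_{t-1}+\omega^2/8$. Jensen's inequality gives $\mathbb E_T\log\rho_t^+\ge\mathbb E_T\log U_t$. So the divergence in (2) is at most $\mathbb E_T[-\log U_H]+H\omega^2/8\le\delta$. ∎

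### A.2 Proof of Theorem 3

Take $c=1/4$, $b=2$ and $k=1$. Since $\rho_t,\rho_t^+\ge3/4$, Taylor's theorem gives
$$\log(\rho_t/\rho_t^+)\le(\rho_t-\rho_t^+)/\rho_t+\tfrac89(\rho_t-\rho_t^+)^2.$$
As $\mathbb E_T[\rho_t-\rho_t^+\mid x_t]\ge0$, we obtain
$$D_{KL}(\mathbb P_T\|\mathbb P')\le\mathbb E_T\sum_t\Big[\tfrac43(\rho_t-\rho_t^+)+\tfrac89(\rho_t-\rho_t^+)^2\Big].\tag{4}$$

The teacher is memoryless, so $\rho_t-\rho_t^+=\frac14\mathbb E_T[W_{t-1}-W_t\mid x_t,a_t]$. Put $\chi=\mathbb E_T(W_H-1)^2$. Because $2-W_t$ is a nonnegative submartingale,
$$\sum_t\mathbb E_T(W_t-W_{t-1})^2\le\mathbb E_T(2-W_H)^2-1=\chi+2p.$$
Thus (4) is at most $p/3+(\chi+2p)/18=4p/9+\chi/18$.

On the other hand, $f''\ge1/4$ on $(0,2]$, so (1) gives
$$\delta\ge p/2+\mathbb E_Tf(W_H)\ge p/2+\chi/8.$$
The student is therefore feasible. ∎

**Remark.** This student is specified by the numbers $\rho_t^+(x,a)$, and $\rho_{t+1}$ is a linear function of $\rho_t^+$. One can minimize $\mathbb E_T\sum_t\rho_t^+\Delta_t$ subject to $\rho_t^+\ge3/4$, $\mathbb E_T[\rho_t^+\mid x_t]\le\rho_t$, and the right side of (4) being at most $\delta$. This convex program has one variable per $(t,x,a)$ and requires no knowledge of the optimal student.

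### A.3 Proof of Proposition 1

Let $\Delta=\sum_t\Delta_t$. Minimize $\mathbb E_T[W\Delta]$ over positive functions $W$ on the support of $\mathbb P_T$, subject to $\mathbb E_TW\le1$ and $\mathbb E_T[-\log W]\le\delta$. Every feasible student supplies such a function, $W=\mathbb P_S/\mathbb P_T$. So the minimum is at most the regret of an optimal student.

The feasible set is compact and Slater's condition holds. Hence a minimizer satisfies $\Delta+\nu=\lambda/W$ with $\lambda,\nu\ge0$. If $\lambda=0$, the teacher is already optimal. Otherwise $W=1/y=\int_0^\infty e^{-\beta y}d\beta$, where $y=(\Delta+\nu)/\lambda$.

Put $h=\varepsilon(1-e^{-\varepsilon\delta/2})$, $k=\lceil2/(\varepsilon\delta h)\rceil$, $B=kh$ and $\widetilde W=h\sum_{j=1}^ke^{-jhy}$. Comparing sums with integrals gives $\widetilde W\le W$ and
$$\widetilde W+h\ge\frac{1-e^{-By}}y\ge\frac{W}{1+W/B}.$$
Therefore
$$U:=\varepsilon+(1-\varepsilon)\widetilde W\ge\Big(1-\frac h\varepsilon\Big)\Big(\varepsilon+\frac{(1-\varepsilon)W}{1+W/B}\Big).$$
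By convexity, $\mathbb E_T[-\log U]\le\varepsilon\delta/2+(1-\varepsilon)\delta+1/B\le\delta$.

The measure $U\mathbb P_T$ has mass at most 1. It is a positive combination of $k+1$ laws proportional to $e^{-\beta\Delta}\mathbb P_T$. With deterministic transitions, each of these is the law of the memoryless policy
$$\pi(a|x)\propto\pi_T(a|x)\,\mathbb E_T\big[e^{-\beta\sum_{s\ge t}\Delta_s}\,\big|\, x_t=x,a_t=a\big].$$
Give the missing mass to an unconstrained optimal policy. The resulting $(k+2)$-state student has law at least $U\mathbb P_T$, so it is feasible. Its regret is $\mathbb E_T[U\Delta]\le\varepsilon\,\mathrm{Reg}(\pi_T)+(1-\varepsilon)\mathbb E_T[W\Delta]$. ∎

## B Analysis of the Lower Bound

An *$m$-state source* of length $N$ is a random sequence $Z_0,X_1,Z_1,\dots,X_N,Z_N$, with $Z_t\in\{1,\dots,m\}$ and $X_t\in\{\pm1\}$, whose law is proportional to a product of nonnegative factors $\psi_t(Z_{t-1},X_t,Z_t)$. Given $Z_t$, the variables before it are independent of those after it. The *output law* is the law of $X=(X_1,\dots,X_N)$.

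**Lemma 3.** *For every $\alpha\in(0,\frac12)$ there is $\eta\in(0,\frac12)$ such that the following holds for all sufficiently large $N=4^k$. Let $\nu$ be the output law of an $m$-state source of length $N$, with $m\le N^{1/2-\alpha}$. If*
$$\nu\{u:\nu(u)>N^22^{-N}\}\le\eta,\tag{5}$$
*then $\big|\mathbb E\exp\big(2\pi i\sum_tX_t/\sqrt N\big)\big|\le1-\eta$.*

*Proof.* Put $d=27/\alpha$. Choose $A>2$, then $q=2^r$ with $r\ge1$, and then $\eta>0$, so that
$$\frac{d+\log2}{A^2/2-\log2}\le\frac\alpha4,\qquad\frac\alpha2\log q>d+\log\big(8(7A+15)\big),\qquad4\eta+\frac{3\eta q^2}\alpha\le\frac\alpha4.\tag{6}$$
Suppose that the conclusion fails.

Write $\mathrm{Ent}$ for Shannon entropy. A prime denotes conditioning on the event $\{\nu(X)\le N^22^{-N}\}$, which has probability at least $1-\eta$. Put
$$\theta=2\pi/\sqrt N,\qquad S_{s,t}=X_{s+1}+\dots+X_t,\qquad\Phi_t=\mathbb E[e^{i\theta S_{t,N}}\mid Z_t].$$
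Then $M_t=e^{i\theta S_{0,t}}\Phi_t$ is a martingale with $|M_t|\le1$ and $|\mathbb EM_t|>1-\eta$. Consequently,
$$\sum_t\mathbb E|M_t-M_{t-1}|^2\le2\eta,\qquad\mathbb P(|\Phi_t|<\tfrac12)\le2\eta.\tag{7}$$

**Choice of a window:** For $j\in\{r,\dots,k-1\}$ and $t\in\{N/2+1,\dots,N\}$, set
$$\ell=4^j,\quad w=\sqrt\ell/q,\quad s=t-\ell,\quad u=t-\ell/2,\quad v=t-w^2.$$
These are integers, and $v-u\ge\ell/4$. Define three nonnegative quantities:
$$\mathcal I=I(Z_v;Z_t\mid Z_s),\qquad\mathcal E=\frac{\mathbb E|M_t-M_s|^2}{\theta^2\ell},$$
$$\mathcal D=\sum_{i=u+1}^t\big(\log2-\mathrm{Ent}'(X_i\mid Z_s,X_1,\dots,X_{i-1})\big).$$
We bound their averages over the $(k-r)N/2$ pairs $(j,t)$.

- The Markov property gives $\mathcal I=I(Z_{t-4^{j-r}};Z_t)-I(Z_{t-4^j};Z_t)$. For fixed $t$, the sum over $j$ telescopes to at most $r\log m$. So the average of $\mathcal I$ is at most $\frac k{k-r}(1-2\alpha)\log q$.
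- For fixed $s$, the intervals $(s+4^j/2,\,s+4^j]$ are disjoint. By the chain rule, the corresponding values of $\mathcal D$ sum to at most $N\log2-\mathrm{Ent}'(X\mid Z_s)\le\log(2N^2m)\le3\log N$. So the average of $\mathcal D$ is at most $6\log N/(k-r)$, which is at most 9 for large $k$.
- For fixed $j$, each martingale increment lies in at most $\ell$ windows. By orthogonality and (7), the average of $\mathcal E$ is at most $4\eta/(N\theta^2)\le\eta$.

Since $1-2\alpha<(1-\alpha)^2$, Markov's inequality shows that, for large $k$, the conditions
$$\mathcal I\le(1-\alpha)\log q,\qquad\mathcal D\le d,\qquad\mathcal E\le3\eta/\alpha\tag{8}$$
fail on fractions at most $1-\alpha$, $\alpha/3$ and $\alpha/3$ of the pairs, respectively. Fix a pair that satisfies all three, and define
$$Y=\big\lfloor(S_{s,v}\bmod\sqrt\ell)/w\big\rfloor\in\{0,\dots,q-1\}.$$

**The state $Z_s$ does not predict $Y$:** A unimodal law on the integers gives each residue class modulo $e$ probability at most $1/e$ plus its largest atom. Apply this to a binomial law with $e=\sqrt\ell/2$. It shows that a sum of at least $\ell/4$ uniform signs lies in any given class modulo $\sqrt\ell$ with probability at most $4/\sqrt\ell$. So if $X_{u+1},\dots,X_t$ were uniform, each value of $Y$ would have probability at most $4/q$, whatever the earlier signs.

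Under $\mathbb P'$, the quantity $\mathcal D$ is the mean divergence from uniform of the law of $(X_{u+1},\dots,X_t)$ given $(Z_s,X_1,\dots,X_u)$. Data processing gives $\mathrm{Ent}'(Y\mid Z_s,X_1,\dots,X_u)\ge\log(q/4)-d$. Conditioning reduces entropy, so
$$\mathrm{Ent}(Y\mid Z_s)\ge(1-\eta)\log q-\log4-d.\tag{9}$$

**The pair $(Z_s,Z_t)$ nearly determines $Y$:** For uniform signs, Hoeffding's inequality bounds the probability of $|S_{v,t}|>Aw$ by $2e^{-A^2/2}$. Data processing for this event gives
$$\mathbb P'(|S_{v,t}|>Aw)\,(A^2/2-\log2)\le d+\log2.$$
Together with (6)–(8) and Chebyshev's inequality, this shows that the event
$$|\Phi_t|\ge\tfrac12,\qquad|M_t-M_s|\le\theta w,\qquad|S_{v,t}|\le Aw$$
fails with probability $\beta\le2\eta+3\eta q^2/\alpha+\eta+\alpha/4\le\alpha/2-\eta$.

On this event, $|e^{i\theta S_{s,v}}-\Phi_s/\Phi_t|\le(A+2)\theta w$. Hence $S_{s,v}\bmod\sqrt N$ lies in a cyclic interval of length at most $2\pi(A+2)w$ determined by $(Z_s,Z_t)$. Since $\sqrt\ell$ divides $\sqrt N$, this leaves at most $7A+15$ values for $Y$. Conditioning on whether the event occurs gives
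$$\mathrm{Ent}(Y\mid Z_s,Z_t)\le\log2+\log(7A+15)+\beta\log q.\tag{10}$$

Given $(Z_s,Z_v)$, the variables $Y$ and $Z_t$ are independent. So (9), (10) and (6) yield
$$\mathcal I\ge I(Y;Z_t\mid Z_s)\ge(1-\alpha/2)\log q-d-\log\big(8(7A+15)\big)>(1-\alpha)\log q.$$
This contradicts (8). ∎

### B.1 Proof of Theorem 2

The proof has five steps.

1. **Reference Student**: We construct a student $\pi^\circ$ for the corridor.
2. **Stability**: Any student with a competitive Lagrangian value is close to $\pi^\circ$.
3. **Fourier Lower Bound**: The action sum of $\pi^\circ$ has a polynomially large Fourier coefficient.
4. **Fourier Upper Bound**: A nearby student with little memory cannot reproduce it.
5. **Matching the Budget**: We pass from the Lagrangian to the prescribed $\delta$.

Take $\eta$ from Lemma 3 with $\alpha/2$ in place of $\alpha$. Let $K$ be an integer, large in terms of $\eta$ and $\delta$. Put $J=K^4$, $N=4^k$ and $n=4JN$. Below, $c$ and $C$ are positive absolute constants that may change from line to line. The notation $o(1)$ refers to $N\to\infty$ with $K$ fixed, uniformly over students.

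In the corridor, define the Lagrangian
$$\Lambda(\pi_S)=\mathbb E_S[\text{reward}]-D_{KL}(\mathbb P_T\|\mathbb P_S).$$
We need only consider students with finite divergence.

**Reference Student:** Let $\bar a=n^{-1/2}\sum_ta_t$ and $\bar\xi=n^{-1/2}\sum_t\xi_t$, and put
$$R=\frac{[\bar a+\bar\xi]_{2K}-[\bar\xi]_K}{16K},\qquad R^\circ=\frac{[\bar a]_K}{16K}.$$
The gusts are independent and uniform under every student, so $\mathbb E_SR$ is the expected reward of the walk. Also $|R|\le3/16$, $|R^\circ|\le1/16$, and Hoeffding's inequality gives $\mathbb P_T(R\ne R^\circ)\le4e^{-K^2/2}$.

Let $L$ be a student's likelihood ratio on the walk. The teacher has full support there, so $\mathbb E_TL=1$ and the walk contributes $\mathbb E_Tf(L)$ to the divergence. If the student accepts an offer with history-dependent probability $p$, the offer contributes $\frac12\mathbb E_T[Lp+\log(1-p)]$ to $\Lambda$. The bracket is maximized at $p=(1-1/L)_+$, where it equals $f(L)\mathbf 1\{L>1\}$. Therefore
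$$\Lambda(\pi_S)\le\mathbb E_T[LR-F(L)],\qquad F(w)=\begin{cases}f(w),&w\le1,\\ f(w)/2,&w\ge1,\end{cases}\tag{11}$$
with equality for that choice of $p$.

The inverse of $F'$ is $g(z)=1/(1-z-z_+)$. On $[-\frac18,\frac18]$ its values lie in $[\frac12,2]$ and its slopes lie in $[\frac12,4]$. At $z=0$ its slope jumps from 1 to 2.

By the intermediate value theorem, some $y\in[-\frac1{16},\frac1{16}]$ makes $L^\circ=g(R^\circ-y)$ satisfy $\mathbb E_TL^\circ=1$. Moreover,
$$|y|/2\le|g(-y)-1|=|g(-y)-\mathbb E_TL^\circ|\le4\,\mathbb E_T|R^\circ|\le1/(4K).\tag{12}$$

The student $\pi^\circ$ draws all its walking actions in advance from the law $2^{-n}L^\circ$, and accepts an offer with probability $(1-1/L^\circ)_+$. It attains equality in (11). Its divergence is
$$\delta^\circ=\mathbb E_T\big[f(L^\circ)+\tfrac12(\log L^\circ)_+\big]\le C\,\mathbb E_T|L^\circ-1|\le C/K\le\delta.$$

**Stability:** Since $\mathbb E_TL=\mathbb E_TL^\circ$,
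$$\Lambda(\pi_S)-\Lambda(\pi^\circ)\le\mathbb E_T\big[(L-L^\circ)(R-y)-F(L)+F(L^\circ)\big].$$

When $R=R^\circ$, we have $R-y=F'(L^\circ)$. Because $F-f/2$ is convex and $f(w)\ge(\sqrt w-1)^2$, the integrand is then at most
$$-\tfrac12f(L/L^\circ)\le-\tfrac14(\sqrt L-\sqrt{L^\circ})^2.$$

When $R\ne R^\circ$, we still have $|R-y|\le1/4$. The integrand plus $\frac18(\sqrt L-\sqrt{L^\circ})^2$ is then at most $\frac38L-\frac12f(L)+C$, which is bounded above by an absolute constant.

Put $\zeta=\mathbb E_T|L-L^\circ|$. Cauchy–Schwarz gives $\zeta^2\le4\,\mathbb E_T(\sqrt L-\sqrt{L^\circ})^2$, so
$$\Lambda(\pi_S)\le\Lambda(\pi^\circ)-\zeta^2/32+Ce^{-K^2/2}.\tag{13}$$

**Fourier Lower Bound:** Let $\Theta=4\pi K^2$, so that $\Theta\bar a=2\pi\sum_ta_t/\sqrt N$. Let $\varphi$ be the standard normal density, and put
$$\mu(s)=g\big([s]_K/(16K)-y\big)\varphi(s).$$
By the central limit theorem,
$$\mathbb E_T[L^\circ e^{i\Theta\bar a}]=\int\mu(s)e^{i\Theta s}ds+o(1).$$
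The error is uniform in $y$, because the test functions are uniformly bounded and uniformly Lipschitz.

The function $\mu$ is continuous, and it is smooth except at $\pm K$ and at $s_0=16Ky$. By (12), $|s_0|\le8$. The derivative $\mu'$ jumps by $\varphi(s_0)/(16K)\ge c/K$ at $s_0$, and by at most $Ce^{-K^2/2}$ in absolute value at $\pm K$. The piecewise second derivative has total variation at most $C$. Three integrations by parts give, for large $K$,
$$\Big|\int\mu(s)e^{i\Theta s}ds\Big|\ge\Theta^{-2}\Big(\frac cK-Ce^{-K^2/2}-\frac C\Theta\Big)\ge cK^{-5}.$$
Every student therefore satisfies
$$|\mathbb E_Se^{i\Theta\bar a}|\ge cK^{-5}-\zeta-o(1).\tag{14}$$

**Fourier Upper Bound:** Let $\pi_S$ have $m\le N^{1/2-\alpha/2}$ memory states, with kernels that may depend on all past positions. Write $\mathbf x=(x_1,\dots,x_{n+1})$, and call step $t$ *silent* if $x_{t+1}=x_t$. The path $\mathbf x$ determines every action at a non-silent step. Under $\mathbb P_T$, the silent actions are independent and uniform given $\mathbf x$.

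Under any student, the indicators of silence are independent fair coins. So there are at least $JN=n/4$ silent steps with probability $1-o(1)$, and we work on this event. Let $t_0=0$, and let $t_j$ be the time of the $(jN)$-th silent step. Let $X^j\in\{\pm1\}^N$ list the silent actions in $(t_{j-1},t_j]$.

Given $\mathbf x$, the law of the student's actions and memory is proportional to a product of factors in $(z_{t-1},a_t,z_t)$. Condition further on $z_{t_0},\dots,z_{t_J}$. Then the $J$ blocks and the remainder of the walk are independent, and the law $\nu_j$ of $X^j$ depends only on $(\mathbf x,z_{t_{j-1}},z_{t_j})$. Summing out the memory states at non-silent steps shows that $\nu_j$ is the output law of an $m$-state source. Lemma 3 gives
$$|\mathbb E_Se^{i\Theta\bar a}|\le(1-\eta)^J+\sum_{j=1}^J\mathbb P_S\big(\nu_j\text{ violates (5)}\big)+o(1).\tag{15}$$

Let $B_j(\mathbf x)$ be the set of strings with $\nu_j$-probability above $N^22^{-N}$ for some possible pair of boundary memory states. It has at most $m^22^N/N^2\le2^N/N$ elements. Hence $\mathbb P_T(X^j\in B_j(\mathbf x))\le1/N$. Since $L^\circ\le2$,
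$$\eta\,\mathbb P_S\big(\nu_j\text{ violates (5)}\big)\le\mathbb P_S\big(X^j\in B_j(\mathbf x)\big)\le2/N+\zeta.$$

Combining this with (14) and (15),
$$cK^{-5}\le(1-\eta)^{K^4}+(1+K^4/\eta)\,\zeta+o(1).$$
For large $K$ and then large $N$, this forces $\zeta\ge c\eta K^{-9}$. We fix $K$ so large that the term $\zeta^2/32$ in (13) is then at least twice the exponential term. There is thus $\sigma>0$, independent of $N$, such that every such student satisfies
$$\Lambda(\pi_S)\le\Lambda(\pi^\circ)-\sigma.\tag{16}$$

**Matching the Budget:** Put $\tau=2\delta-\delta^\circ>0$. The final instance begins with a fair coin tossed by the environment. Heads leads to the corridor. Tails leads to a single offer of reward $e^\tau$, which the teacher declines.

On the tails branch the Lagrangian is $pe^\tau+\log(1-p)$. It is maximized at $p=1-e^{-\tau}$, where the divergence is $\tau$. Let $\pi^\bullet$ use this $p$ on tails and $\pi^\circ$ on heads. Its divergence is $(\tau+\delta^\circ)/2=\delta$.

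The Lagrangian of the final instance is the average over its two branches, and the teacher's expected reward is zero. By (16), every feasible student with $m\le N^{1/2-\alpha/2}$ states satisfies
$$G(\pi_S)\le\Lambda(\pi_S)+\delta\le\Lambda(\pi^\bullet)+\delta-\frac\sigma2=G(\pi^\bullet)-\frac\sigma2\le G^*(\delta)-\frac\sigma2.$$
Since $G^*(\delta)<e^{2\delta}+2$, we may take $\varepsilon=\sigma/(2e^{2\delta}+4)$.

The instance uses $n+3$ steps. Given a large $H$, take the largest $N=4^k$ with $4JN+3\le H$, and pad with steps that have one action and no reward. Then $N\ge(H-3)/(16J)$, so $H^{1/2-\alpha}\le N^{1/2-\alpha/2}$ for all sufficiently large $H$. ∎
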